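\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\ind}{\mathbf 1}
\newcommand{\pl}[2]{\langle #1,#2\rangle}

\title{Moment constrained dividends under vanishing commitment:\\ Poisson payment dates \& a liquidation lottery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounding the expected discounted number of dividends by $1/k$ makes the optimal dividend problem time-inconsistent. We let the firm be run by successive agents, each of whom commits to a possibly randomized plan for an exponential time with mean $1/\rho$. The surplus is a nondegenerate diffusion with regular coefficients, whose drift is positive at zero and has slope uniformly below the discount rate $r$. First, for all $k$ and $\rho$, a stationary Markov equilibrium exists. All such equilibria have the same value and exhaust the constraint at every positive surplus. Second, the values and the surplus processes converge as $\rho\to\infty$, and the limit is not the smooth fit equilibrium of Christensen and Lindensj\"o. Between two barriers, dividends are paid at Poisson times with rate $r/k$. If $k\le1$, the firm is liquidated with probability $k$ whenever it reaches the upper barrier. If $k>1$, it is liquidated at rate $r/(k-1)$ above that barrier, and both barriers may be zero. Finally, for a class of impulse control problems in any dimension (bounded coefficients, no absorption, zero impulses allowed), the least bounded equilibrium value converges to the value of control at Poisson times.
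\end{abstract}

\section{Introduction}

Consider a firm whose surplus follows
\begin{equation}\label{sde}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t-dD_t,\qquad X_0=x>0,\qquad D_t=\sum_{n:\tau_n<t}\zeta_n,
\end{equation}
until the ruin time $\tau$. Here $W$ is a Wiener process and $\zeta_n>0$ is the dividend paid at time $\tau_n$. For a discount rate $r>0$, the owner wants to maximize
\[
J(x):=\E\sum_n e^{-r\tau_n}\zeta_n .
\]
The supremum is approached by paying ever more often, and in the limit the surplus is reflected at a barrier $x^*$ \cite{SLG}. To exclude this, Christensen and Lindensj\"o \cite{CL} imposed, for a given $k>0$, the moment constraint
\begin{equation}\tag{MC}\label{MC}
R(x):=\E\sum_n e^{-r\tau_n}\le\frac1k .
\end{equation}
An owner who reconsiders later applies \eqref{MC} afresh and abandons the original policy. They therefore asked for a consistent plan in the sense of Strotz \cite{Strotz}. They defined an equilibrium directly in continuous time, with pure strategies and one agent for each state. For $k\le1$ they found a lump sum barrier equilibrium by smooth fit. For $k>1$ their equilibrium is never to pay.

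The procedure of Strotz and Pollak \cite{Pollak} is to give each agent control for a period of positive length, solve that game, and let the length tend to zero. Definitions made directly in continuous time are usually meant as shortcuts for such a limit. In this paper we take the limit for \eqref{MC}, with periods of exponential length, and find a strategy of a different kind.

In our game the agent in charge is replaced at rate $\rho$. Each agent may use any dividend plan, possibly randomized, while in office. The agent must satisfy \eqref{MC} on taking office, counting the dividends of all successors. Equilibria are stationary and Markov. Under the assumptions of \cite{CL} (Assumption \ref{ass} below), we prove the following for every $k>0$.
\begin{enumerate}[label=(\arabic*)]
\item For each $\rho>0$ an equilibrium exists. All equilibria have the same value $V_\rho$, and in all of them $R(x)=1/k$ for every $x>0$ (Theorem \ref{thm:eq}).
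\item As $\rho\to\infty$, $V_\rho$ converges at rate $\rho^{-1/2}\log\rho$ to the value $V$ of a strategy with two barriers $b\le d$ (Theorem \ref{thm:val}). The finite-dimensional distributions of the surplus converge as well (Theorem \ref{thm:proc}). Below $b$ nothing is paid. Between $b$ and $d$, the surplus is paid down to $b$ at the times of a Poisson process with rate $r/k$. If $k\le1$, a lottery is held at $d$: with probability $k$ everything is paid out, and otherwise the surplus is paid down to $b$. If $k>1$, everything is paid out at rate $r/(k-1)$ above $d$, and $b=d=0$ is possible.
\item For no $k$ is $V$ the equilibrium value of \cite{CL} (Corollary \ref{cor}). As $k\to0$, at a fixed $x<x^*$, $V$ loses a fraction $k(r-\mu'(x^*))/(2r)+o(k)$ of the unconstrained value. Both solutions in \cite{CL} lose only $O(k^2)$ (Proposition \ref{prop:k}).
\end{enumerate}

The reason is that every agent uses up whatever slack the successors leave. An agent therefore inherits only the right to pay at rate $r/k$, which is the interest on the budget $1/k$. The principal is released only if the firm ends during the agent's term, and this produces the lottery. The Poisson clock is not special to dividends. For a class of impulse control problems in any dimension, with bounded coefficients, no absorption and zero impulses allowed, the least bounded equilibrium value converges to the value of control at Poisson times with rate $r/k$ (Theorem \ref{thm:gen}).

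Section \ref{sec:lit} describes earlier work and Section \ref{sec:model} sets up the model. The game with fixed $\rho$ is solved in Section \ref{sec:game}. The limit is found in Section \ref{sec:limit} and discussed in Section \ref{sec:disc}. Section \ref{sec:ex} contains an example and the expansion for small $k$. Section \ref{sec:gen} treats general impulse control. Appendix \ref{app:model} comments on the scope of the model, and the auxiliary results are proved in Appendix \ref{app:proofs}.

\subsection{Background and related literature}\label{sec:lit}

The game-theoretic study of time-inconsistency caused by an expectation constraint began with \cite{CL}. The closest later work is by Christensen, Klein and Schultz \cite{CKS}, on stopping under a bound on the expected stopping time. They show that equilibria may require randomized stopping at a rate, and that randomization occurs only where the agent is indifferent or the constraint binds. That observation is a precursor of the Poisson dates found here. Both papers define equilibrium by infinitesimal deviations and do not consider games with positive commitment.

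For problems without such constraints, the general continuous-time theory in \cite{BKM} is motivated by a formal passage to the limit. Rigorous limit theorems for regular controls are given by Yong \cite{Yong} and, with rates, by Desmettre \cite{Des}. In those results the limit agrees with the infinitesimal equilibrium.

Replacing the decision maker at random times goes back to Roberds \cite{Rob}. We follow Harris and Laibson \cite{HL}, who let new selves arrive at a Poisson rate and send the rate to infinity. They study present-biased preferences and obtain uniqueness from an equivalent optimization problem. Poisson arrivals of present-biased selves are used for dividends in \cite{CLZ}. Our agents have identical preferences and interact only through the constraint.

Control restricted to Poisson times was introduced by Wang \cite{Wang} and, for stopping, by Dupuis and Wang \cite{DW}. See \cite{Lempa,LS,MR} for general state processes and \cite{AGS,ATW} for periodic dividends. Periodic and immediate dividends are combined, with different transaction costs, in \cite{ALW}. In this literature the Poisson clock is an assumption. Here it is derived, together with its rate.

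Our tools include the concave characterization of superharmonic functions \cite{DK}, weak compactness of controls as in \cite{HS}, and Lagrange multipliers, which \cite{CL} use for the precommitment problem.

\section{Model formulation and preliminaries}\label{sec:model}

The following conditions are equivalent to those of \cite{CL}. They are in force everywhere except in Section \ref{sec:gen}.

\begin{ass}\label{ass}\leavevmode
\begin{enumerate}[label=(A.\arabic*)]
\item $\mu$ and $\sigma$ are differentiable on $[0,\infty)$, and $\mu,\sigma,\mu',\sigma'$ are Lipschitz.
\item $\sigma^2>0$ on $[0,\infty)$.
\item $\mu'\le r-\varepsilon$ for some $\varepsilon>0$.
\item $\mu(0)>0$.
\end{enumerate}
\end{ass}

We may take $\varepsilon\le r/2$. Write $Af:=\mu f'+\frac12\sigma^2f''$ and
\[
\iota(x):=x,\qquad \pi(x):=\mu(x)-rx,\qquad \bar c:=\mu(0)/r,\qquad w(x):=x+\max\{1,2\bar c\}.
\]
Then $\pi'\le-\varepsilon$ and $(A-r)w\le-\varepsilon w$. We also put
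\[
\gamma:=\frac rk,\qquad\text{and}\qquad \gamma_1:=\frac r{k-1}\ \text{ if }k>1 .
\]
We recall what is known from \cite[Theorem 4.3]{SLG} and \cite[Lemmas 2.2 and 4.4, Remark 4.3, Theorem 4.5]{CL}.

\begin{prop}\label{known}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There is $g\in C^3$ with $Ag=rg$, $g(0)=0$ and $g'>0$ on $[0,\infty)$. For some $x^*\in(0,\infty)$, $g''<0$ on $[0,x^*)$ and $g''>0$ on $(x^*,\infty)$.
\item The value $U$ of the unconstrained problem equals $g/g'(x^*)$ on $[0,x^*]$.
\item For $k\le1$ there is a unique pair $0\le\underline x<x^*<\hat x$ with
\[
g(\underline x)=(1-k)g(\hat x),\qquad g'(\hat x)(\hat x-\underline x)=g(\hat x)-g(\underline x).
\]
Paying down to $\underline x$ whenever $X\ge\hat x$ satisfies \eqref{MC} for all $x$ and is an equilibrium in the sense of \cite{CL}. On $[0,\hat x]$ its value is $\hat J=g/g'(\hat x)$, and $R=g/(kg(\hat x))$. For $k>1$ the equilibrium in that sense has value $\hat J=0$.
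\end{enumerate}
\end{prop}

\begin{defi}
A \emph{plan} $S$ from $x>0$ consists of a filtered probability space satisfying the usual conditions, a Wiener process $W$ on it, and a sequence $(\tau_n,\zeta_n)_{n\ge1}$. The stopping times $\tau_n\in[0,\infty]$ tend to infinity and are strictly increasing while finite. Let $X$ be the left-continuous solution of \eqref{sde}, let $\tau:=\inf\{t:X_{t+}\le0\}$, and set $X=0$ after $\tau$. On $\{\tau_n<\infty\}$ we require that $\tau_n\le\tau$ and that $\zeta_n\in(0,X_{\tau_n}]$ is $\mathcal F_{\tau_n}$-measurable.
\end{defi}

A plan is identified with the law of $(W,(\tau_n,\zeta_n)_n)$. The filtration may be larger than that of $W$, so mixtures of plans are plans. To \emph{liquidate} is to pay $\zeta_n=X_{\tau_n}$. The plan from $x$ that never pays is denoted by $S^0_x$. Under any plan, $X$ is dominated by the uncontrolled process driven by the same $W$.

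For $\rho\ge0$ let $q:=r+\rho$, and define
\[
N(S):=\E\sum_ne^{-q\tau_n},\qquad \pl S\varphi:=\E\int_0^\tau e^{-qt}\varphi(X_t)\,dt .
\]
It\^o's formula gives $\E[e^{-rt}w(X_t);t<\tau]\le e^{-\varepsilon t}w(x)$. For every plan from $x$ we then have
\begin{equation}\label{basic}
q\pl S1+\E e^{-q\tau}=1,\qquad \pl Sw\le\frac{w(x)}{\rho+\varepsilon},\qquad
\E\sum_ne^{-q\tau_n}\zeta_n=x+\pl S{\pi-\rho\iota}.
\end{equation}
With $\rho=0$ this shows that $0\le J(x)\le x+\bar c$ for every plan.

\begin{lem}\label{lem:bdd}
Let $a\ge0$, and let $f$ be bounded on $[a,\infty)$ with locally Lipschitz derivative. Then $Af+\pi$ is not essentially bounded below on $[a,\infty)$.
\end{lem}

\section{Solution under limited commitment}\label{sec:game}

Fix $\rho>0$. Let $T_0=0$, and let $T_1<T_2<\cdots$ be the jump times of a Poisson process with rate $\rho$. Agent $i$ is in office during $[T_i,T_{i+1})$.

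A \emph{profile} is a family $(S_x)_{x>0}$, where $S_x$ is a plan from $x$ that depends on $x$ in a Borel way. If agent $i$ finds the surplus $X_{T_i}=x>0$, the agent runs a fresh copy of $S_x$, independent of $T_{i+1}-T_i$, until replaced. Let $J$ and $R$ be the value and the expected discounted number of dividends of the resulting policy, and put $F:=J-\iota$. Then
\begin{equation}\label{bounds}
-x\le F(x)\le\bar c,\qquad x>0 .
\end{equation}
Suppose that the current agent uses a plan $S$ from $x$ and all successors follow the profile. Integrating over the length of the term and using \eqref{basic}, we find that the value and the expected discounted number of dividends are
\begin{equation}\label{dev}
x+\pl S{\pi+\rho F}\qquad\text{and}\qquad N(S)+\rho\pl SR .
\end{equation}
For $S=S_x$ these equal $J(x)$ and $R(x)$.

\begin{defi}[Equilibrium]\label{def:eq}
A profile is a (stationary Markov) \emph{equilibrium} if, for every $x>0$, $R(x)\le1/k$ and
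\[
F(x)\ge\pl S{\pi+\rho F}\quad\text{for every plan $S$ from $x$ with }N(S)+\rho\pl SR\le1/k .
\]
\end{defi}

The plans available to an agent depend on the behavior of the successors through $R$. The next lemma removes this dependence. It assumes no regularity of $F$ or $R$.

\begin{lem}[The constraint always binds]\label{lem:bind}
Let $F$ and $R$ be Borel functions on $(0,\infty)$ satisfying \eqref{bounds} and $0\le R\le1/k$. Suppose that, for every $x>0$,
\[
F(x)=\sup\big\{\pl S{\pi+\rho F}: S\text{ is a plan from }x,\ N(S)+\rho\pl SR\le1/k\big\}.
\]
Then every maximizer $S$, at any $x>0$, satisfies $N(S)+\rho\pl SR=1/k$.
\end{lem}

Let $\B(x)$ be the set of plans from $x$ that are feasible when $R\equiv1/k$, that is, those with $kN(S)+\rho\pl S1\le1$. By \eqref{basic} this condition is equivalent to
\begin{equation}\label{budget}
N(S)\le\gamma\pl S1+\frac1k\E e^{-q\tau}.
\end{equation}
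For Borel $\Phi$ with $\|\Phi\|:=\sup|\Phi|/w<\infty$ define
\[
\T\Phi(x):=\sup_{S\in\B(x)}\pl S{\pi+\rho\Phi}.
\]
By \eqref{basic}, for $c\ge0$,
\begin{equation}\label{contr}
\Phi_1\le\Phi_2+cw\quad\Longrightarrow\quad\T\Phi_1\le\T\Phi_2+\frac\rho{\rho+\varepsilon}\,cw .
\end{equation}

\begin{lem}\label{lem:comp}
If $F$ is upper semicontinuous and satisfies \eqref{bounds}, then the same is true of $\T F$. Moreover, there is a profile such that $S_x\in\B(x)$ attains $\T F(x)$ for every $x>0$.
\end{lem}

\begin{thm}[Existence and uniqueness]\label{thm:eq}
For all $k>0$ and $\rho>0$, the operator $\T$ has a unique fixed point $F_\rho$ with $\|F_\rho\|<\infty$, and an equilibrium exists. In every equilibrium,
\[
R(x)=\frac1k\qquad\text{and}\qquad J(x)=V_\rho(x):=x+F_\rho(x)\qquad\text{for all }x>0 .
\]
\end{thm}

\begin{proof}
The upper semicontinuous functions satisfying \eqref{bounds} form a complete metric space under $\|\cdot\|$. By Lemma \ref{lem:comp} and \eqref{contr}, $\T$ has a fixed point $F_\rho$ in this space, and it has no other fixed point of finite norm.

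Let $(S_x)$ be the profile given by Lemma \ref{lem:comp} for $F_\rho$. Lemma \ref{lem:bind}, with $F=F_\rho$ and $R\equiv1/k$, gives
\[
\frac1k=N(S_x)+\rho\pl{S_x}{1/k},\qquad F_\rho(x)=\pl{S_x}{\pi+\rho F_\rho}.
\]
Iterate these identities over the first $n$ agents. The remainders are bounded by a constant times $(\rho/(\rho+\varepsilon))^nw(x)$. Hence this profile has $R\equiv1/k$ and $J=V_\rho$. Since $\T F_\rho=F_\rho$, it is an equilibrium.

Conversely, the functions $F$ and $R$ of any equilibrium satisfy the hypotheses of Lemma \ref{lem:bind}, and $S_x$ is a maximizer. By \eqref{dev}, $R\equiv1/k$. Therefore $F=\T F$, and so $F=F_\rho$.
\end{proof}

It also follows from \eqref{contr} that, for $\|\Phi\|<\infty$,
\begin{equation}\label{compar}
\T\Phi\le\Phi\ \Longrightarrow\ F_\rho\le\Phi,\qquad\qquad\T\Phi\ge\Phi\ \Longrightarrow\ F_\rho\ge\Phi .
\end{equation}

\section{Solution under vanishing commitment}\label{sec:limit}

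The limit is a strategy of the following form.

\begin{defi}\label{def:bd}
Let $0<b<d<\infty$; if $k>1$ we also allow $b=d=0$. The \emph{$(b,d)$-strategy} acts as follows.
\begin{itemize}
\item While $X\le b$, nothing is paid.
\item While $b<X<d$, the surplus is paid down to $b$ at rate $\gamma=r/k$.
\item If $k\le1$, a dividend is paid as soon as $X\ge d$. With probability $k$ the firm is liquidated, and with probability $1-k$ the surplus is paid down to $b$.
\item If $k>1$, the firm is liquidated at rate $\gamma_1=r/(k-1)$ while $X>d$.
\end{itemize}
The Poisson clocks and the lotteries are independent of each other and of $W$.
\end{defi}

The barriers come from a free boundary problem.

\begin{lem}\label{lem:fb}
There are $b<x^*$ and $d$ as in Definition \ref{def:bd}, and a Lipschitz function $F^*$ on $[0,\infty)$ with locally Lipschitz derivative, such that, with $m:=F^*(b)$:
\begin{enumerate}[label=(\roman*)]
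\item $F^*=g/g'(b)-\iota$ on $[0,b]$, and $F^*$ is strictly increasing there.
\item $(A-r)F^*+\pi+\gamma(m-F^*)=0$ and $(F^*)'<0$ on $(b,d)$, and $F^*(d)=(1-k)m$.
\item If $k\le1$, then $F^*=(1-k)m$ on $[d,\infty)$ and $\pi(d)+rkm<0$.\\
If $k>1$, then $(A-r-\gamma_1)F^*+\pi=0$ and $(F^*)'<0$ on $(d,\infty)$.
\end{enumerate}
\end{lem}

\begin{thm}[Limit of the values]\label{thm:val}
Let $k>0$. The triple $(b,d,F^*)$ in Lemma \ref{lem:fb} is unique, and $V:=\iota+F^*$ is the value of the $(b,d)$-strategy. There is a constant $C$, depending only on $\mu,\sigma,r,k$, such that
\[
|V_\rho(x)-V(x)|\le C(1+x)\frac{\log\rho}{\sqrt\rho}\qquad\text{for all }x>0\text{ and }\rho\ge2 .
\]
\end{thm}

The proof uses two lemmas. The first says that the uncontrolled surplus stays near its starting point during a term, even if it is sampled on a rare event.

\begin{lem}\label{lem:loc}
There is $C_1>0$ such that, with $\delta:=C_1q^{-1/2}\log q$, the following holds for all large $\rho$. Let $x>0$ and $\omega:=\delta w(x)$. Under $S_x^0$, for every stopping time $\theta\le\tau$,
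\begin{gather}
\E\Big[\int_0^\theta e^{-qt}\big(|X_t-x|-\omega\big)\,dt+e^{-q\theta}\big(|X_\theta-x|-\omega\big)\Big]\le0,\label{L1}\\
\pl{S^0_x}{|\iota-x|}\le\frac\omega q,\qquad \pl{S^0_x}{w\ind_{\{|\iota-x|>\omega\}}}\le\frac\omega q.\label{L2}
\end{gather}
\end{lem}

The second is a verification result, in which $\lambda(x)$ is the price that an agent at $x$ attaches to one dividend. The function $h$ is needed only for Theorem \ref{thm:proc}.

\begin{lem}\label{lem:ver}
Let $F$ and $\lambda$ be Lipschitz on $[0,\infty)$, let $F'$ be locally Lipschitz, and let $h$ be bounded and Borel. Suppose that
\begin{align}
(A-r)F+\pi+h+\gamma\lambda&\le0\quad\text{a.e.},\tag{V1}\label{V1}\\
F(y)-F(x)-\lambda(x)&\le0\quad\text{for }0\le y\le x,\tag{V2}\label{V2}\\
(1-k)\lambda-kF&\le0,\tag{V3}\label{V3}\\
\lambda(0)-kF(0)&\le0.\tag{V4}\label{V4}
\end{align}
Then there is $M$ such that, for all large $\rho$, the function $\Phi:=F+M\delta w$ satisfies
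\[
\pl S{\pi+h+\rho\Phi}\le\Phi(x)\qquad\text{for all }x>0\text{ and }S\in\B(x).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:val}]
Take any triple as in Lemma \ref{lem:fb}. Then $V(0)=0$, and on $(0,d)$
\[
(A-r)V(x)+\gamma\ind_{(b,d)}(x)\big(x-b+V(b)-V(x)\big)=0 .
\]
Above $d$ we have $V(x)=kx+(1-k)(x-b+V(b))$ if $k\le1$, and $(A-r)V(x)+\gamma_1(x-V(x))=0$ if $k>1$. As $V$ is Lipschitz, It\^o's formula shows that it is the value of the $(b,d)$-strategy.

\emph{Upper bound.} Define the nonnegative Lipschitz function
\begin{equation}\label{lam}
\lambda^*:=\begin{cases}0&\text{on }[0,b],\\ m-F^*&\text{on }(b,d],\text{ and on }(d,\infty)\text{ if }k\le1,\\ -\frac k{k-1}F^*&\text{on }(d,\infty)\text{ if }k>1.\end{cases}
\end{equation}
We check \eqref{V1}--\eqref{V4} for $(F^*,\lambda^*)$ and $h=0$. Condition \eqref{V1} holds with equality, except on $(d,\infty)$ when $k\le1$, where its left side is $\pi+rkm<0$. For \eqref{V2}, note that $\max_{y\le x}F^*(y)=F^*(x\wedge b)$. If $k>1$ and $x>d$, the required inequality is equivalent to $F^*(x)\le(1-k)m$, which holds. The left side of \eqref{V3} equals $-kF^*$ on $[0,b]$, $(1-k)m-F^*$ on $[b,d]$, and $0$ on $[d,\infty)$. Condition \eqref{V4} holds with equality. Lemma \ref{lem:ver} and \eqref{compar} now give $F_\rho\le F^*+M\delta w$.

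\emph{Lower bound.} Let $\Phi:=F^*-M\delta w$, with a new constant $M$. Below, $C$ does not depend on $x$, $\rho$ or $M$, and $\omega=\delta w(x)$. By Dynkin's formula,
\[
Q(x):=\pl{S^0_x}{\pi+\rho F^*}=F^*(x)+\pl{S^0_x}{(A-r)F^*+\pi}.
\]
The last integrand equals $-\gamma\lambda^*$, except on $(d,\infty)$ when $k\le1$, where it is at least $-\gamma\lambda^*-Cw$. So \eqref{L2} gives
\begin{equation}\label{Q}
Q(x)\ge F^*(x)-\frac\gamma q\lambda^*(x)-\frac{C\omega}q\qquad\text{if $k>1$ or $x\le d-\omega$.}
\end{equation}
In particular $Q(b)\ge m-C\delta w(b)/q$ for large $\rho$, if $b>0$.

Consider the plan $S$ that, at time $0$, liquidates with probability $p_0$, pays down to $b$ with probability $p_1$, and otherwise does nothing. It never pays later. This plan is in $\B(x)$ if
\begin{equation}\label{feas}
k(p_0+p_1)+(1-p_0)\rho/q\le1,
\end{equation}
and $\pl S{\pi+\rho F^*}=p_1Q(b)+(1-p_0-p_1)Q(x)$. For $x$ as in \eqref{Q} choose
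\[
(p_0,p_1)=\begin{cases}(0,0),&x\le b,\\ (0,\gamma/q),&b<x\le d,\\ (\gamma_1/(q+\gamma_1),0),&x>d,\ k>1.\end{cases}
\]
Each choice satisfies \eqref{feas}, because $k\gamma=r$ and $k\gamma_1=r+\gamma_1$. Substituting \eqref{lam} and \eqref{Q} gives $\pl S{\pi+\rho F^*}\ge F^*(x)-C\omega/q$ in each case. By \eqref{basic},
\[
\T\Phi(x)\ge F^*(x)-\frac{C\omega}q-\frac\rho{\rho+\varepsilon}M\omega\ge\Phi(x)\qquad\text{if }M\ge C/\varepsilon .
\]
There remains the case $k\le1$, $x>d-\omega$. Then $x>b$ for large $\rho$, and $F^*(x)\le(1-k)m+C\omega$. The choice $(p_0,p_1)=(k,1-k)$ satisfies \eqref{feas} and gives
\[
\T\Phi(x)\ge(1-k)\big(Q(b)-M\delta w(b)\big)\ge F^*(x)-C\omega-(1-k)M\omega\ge\Phi(x)\qquad\text{if }M\ge C/k .
\]
By \eqref{compar}, $F_\rho\ge F^*-M\delta w$.

This proves the estimate for large $\rho$. For the remaining $\rho\ge2$ it follows from \eqref{bounds}. Finally, $F^*=\lim F_\rho$ is unique, $b$ is its maximum point, and $d$ is the first point of $[b,\infty)$ where $F^*=(1-k)m$.
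\end{proof}

We turn to the paths. For each $\rho$ choose any equilibrium, and let $X^\rho$ be its surplus process. Let $X^*$ be the surplus under the $(b,d)$-strategy, and let $(P^*_t)$ be its transition semigroup.

\begin{lem}\label{lem:occ}
Let $h$ be continuous with compact support in $(0,\infty)$, and put
\[
\varphi_\rho(x):=\E_x\int_0^\infty e^{-rt}h(X^\rho_t)\,dt,\qquad \mathcal Uh(x):=\int_0^\infty e^{-rt}P^*_th(x)\,dt .
\]
Then $\mathcal Uh$ is continuous on $[0,\infty)$ and $\|\varphi_\rho-\mathcal Uh\|\to0$ as $\rho\to\infty$.
\end{lem}

\begin{thm}[Limit of the surplus]\label{thm:proc}
For every $k>0$, every initial surplus $x>0$ and every choice of equilibria, the finite-dimensional distributions of $X^\rho$ converge to those of $X^*$ as $\rho\to\infty$.
\end{thm}

\begin{proof}
Let $D^\rho$ be the dividend process and $Z^\rho:=X^\rho+D^\rho$. The coefficients grow at most linearly and $X^\rho$ is dominated by the uncontrolled process, so $(Z^\rho)$ is tight in $C[0,\infty)$. The processes $D^\rho$ are nondecreasing with $0\le D^\rho\le Z^\rho$, so they are tight for convergence at continuity points. Let $(Z,D)$ be a limit in law along a subsequence, with $D$ left-continuous and $D_0=0$, and put $X:=Z-D$. Let $\mathbb T$ consist of $0$ and all $t>0$ at which $D$ is a.s.\ continuous. Its complement is countable.

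Fix $t\in\mathbb T$, and let $T$ be the first of the dates $T_i$ with $T_i\ge t$. Let $\Xi$ be a bounded continuous function of the values of the path at finitely many times in $\mathbb T\cap[0,t]$. The game starts afresh at $T$, so for $h$ as in Lemma \ref{lem:occ},
\[
\E\Big[\Xi(X^\rho)\int_0^\infty e^{-ru}h(X^\rho_{T+u})\,du\Big]=\E\big[\Xi(X^\rho)\varphi_\rho(X^\rho_T)\big].
\]
If $t=0$, then $T=0$. Otherwise $T\to t$ in probability, and $X^\rho_T-X^\rho_t\to0$ in probability because $D^\rho$ is monotone and $t\in\mathbb T$. Passing to the limit with Lemma \ref{lem:occ} gives
\[
\E\Big[\int_0^\infty e^{-ru}h(X_{t+u})\,du\,\Big|\,\mathcal F^X_t\Big]=\mathcal Uh(X_t),\qquad t\in\mathbb T .
\]
By the monotone class theorem this holds for all bounded Borel $h$ with $h(0)=0$. This class is preserved by $\mathcal U$. Iteration and Fubini's theorem give, for $n\ge0$,
\[
\E\Big[\int_0^\infty e^{-ru}\frac{u^n}{n!}h(X_{t+u})\,du\,\Big|\,\mathcal F^X_t\Big]=\mathcal U^{n+1}h(X_t)=\int_0^\infty e^{-ru}\frac{u^n}{n!}P^*_uh(X_t)\,du .
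\]
For continuous $h$, the functions $u\mapsto\E[\Xi(X)h(X_{t+u})]$ and $u\mapsto\E[\Xi(X)P^*_uh(X_t)]$ are bounded and left-continuous. Their Laplace transforms have the same derivatives of all orders at $r$, so they agree for $u>0$. Thus $X$ has the law of $X^*$. Since $X^*$ has no fixed jump time in $(0,\infty)$, we get $\mathbb T=[0,\infty)$, and the claim follows.
\end{proof}

\begin{cor}\label{cor}
For every $k>0$, $V$ differs from the equilibrium value $\hat J$ of \cite{CL}. If $k=1$, then $V>\hat J$ on $(0,\hat x)$. If $k>1$, then $V>\hat J$ on $(0,\infty)$.
\end{cor}

\begin{proof}
Let $k\le1$. On the nonempty interval $(b,d\wedge x^*)$ we have $(A-r)V<0=(A-r)\hat J$. For $k=1$, the function $V-\hat J$ is $r$-superharmonic but not harmonic on $(0,\hat x)$. It vanishes at $0$, and $V(\hat x)\ge\hat x=\hat J(\hat x)$, so it is positive in between. For $k>1$, the $(b,d)$-strategy pays with positive probability, while $\hat J=0$.
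\end{proof}

\subsection{Discussion}\label{sec:disc}

Corollary \ref{cor} does not contradict \cite{CL}, where a smaller set of deviations is tested. To see the difference, let $k\le1$ and $x\in(x^*,\hat x)$. Under the smooth fit strategy, $\hat J'(x)<1$ and $R(x)<1/k$. A small dividend is therefore profitable. It violates \eqref{MC} if paid for sure, but not if paid with small probability. Lemma \ref{lem:bind} shows that such deviations leave no slack anywhere.

The form of the limit can be read from \eqref{budget}. An agent who keeps the firm alive may pay about $\gamma/\rho$ dividends on average. Many agents, each paying with this small probability, produce a Poisson process with rate $\gamma$. This rate does not involve $\rho$. An agent who liquidates with probability $k\le1$ earns exactly one dividend from the last term of \eqref{budget}. The expected cost is $km$, where $m=V(b)-b$ is the value of keeping the firm alive. The barrier $d$ is the level at which the gain $m-F^*(d)$ from paying at once equals this cost.

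The number of dividends does not pass to the limit. Every equilibrium has $R=1/k$, but the first identity in \eqref{basic}, with $\rho=0$, shows that the $(b,d)$-strategy has
\[
R(x)=\frac1k-\gamma\,\E\int_0^\tau e^{-rt}\ind_{\{X^*_t\le b\}}\,dt-\frac1k\E\big[e^{-r\tau};X^*_\tau=0\big]<\frac1k .
\]
So the limit strategy is admissible, but the agents spend part of the budget on dividends that leave no trace in the limit. An equilibrium condition written in terms of the limit strategy's own $R$ would see slack that no agent has.

\section{An example}\label{sec:ex}

Let $\mu>0$ and $\sigma>0$ be constant, and let $k\le1$. Denote by $\beta_1>0>\beta_2$ the roots of $\frac12\sigma^2\beta^2+\mu\beta=r+\gamma$, and put $\Delta:=d-b$. Differentiating the equation in Lemma \ref{lem:fb}(ii) and using $(F^*)'(b)=(F^*)'(d)=0$ gives
\[
(F^*)'(b+z)=-\frac k{1+k}\big(1-ce^{\beta_1z}-(1-c)e^{\beta_2z}\big),\qquad c:=\frac{1-e^{\beta_2\Delta}}{e^{\beta_1\Delta}-e^{\beta_2\Delta}} .
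\]
The barriers solve
\[
\frac{g''(b)}{g'(b)}=\frac k{1+k}\big(c\beta_1+(1-c)\beta_2\big),\qquad
-\int_0^\Delta(F^*)'(b+z)\,dz=k\Big(\frac{g(b)}{g'(b)}-b\Big).
\]
Take the parameters $\mu=0.06$, $\sigma^2=0.03$, $r=0.02$ of \cite{CL}, for which $x^*\approx1.14$, and let $k=0.5$. The rounded numerical values are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
&pays down to&upper barrier&value on $[0,b]$\\
\hline
smooth fit equilibrium of \cite{CL}&$\underline x=0.38$&$\hat x=1.99$&$0.82\,U$\\
vanishing commitment limit&$b=0.67$&$d=3.82$&$0.76\,U$\\
\hline
\end{tabular}
\end{center}
In the limit, dividends arrive at rate $0.04$ between the barriers. At $d$ a fair coin decides whether the firm is wound up.

\subsection{Sensitivity with respect to $k$}

It is observed numerically in \cite[Section 5.1]{CL} that a small $k$ has little effect on the two values computed there. The next result confirms this, and shows that the effect on $V$ is of a larger order. It holds for all coefficients satisfying Assumption \ref{ass}.

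\begin{prop}\label{prop:k}
Fix $x\in(0,x^*)$. As $k\to0$,
\[
x^*-b\sim|\sigma(x^*)|\sqrt{\frac k{2r}},\qquad\frac{V(x)}{U(x)}=1-\frac{r-\mu'(x^*)}{2r}\,k+o(k).
\]
Both $\hat J(x)$ and the precommitment value, that is, the supremum of $J(x)$ subject to \eqref{MC}, equal $U(x)-O(k^2)$.
\end{prop}

For a constant drift the relative loss is therefore $k/2+o(k)$, whatever $\mu$, $\sigma$ and $r$ are.

\section{Impulse control in any dimension}\label{sec:gen}

Let $X$ now take values in a Euclidean space and solve $dX=\mu(X)\,dt+\sigma(X)\,dW+dD$, without absorption. Assume the following.
\begin{itemize}
\item $\mu$ and $\sigma$ are bounded and Lipschitz.
\item The impulses $\zeta_n$ lie in a closed convex cone $\Gamma$. Zero impulses and simultaneous impulses are allowed, and each is counted in \eqref{MC}.
\item The cost $c:\Gamma\to[0,\infty)$ is continuous and subadditive, $c(0)=0$, and $c(\zeta)\to\infty$ as $|\zeta|\to\infty$.
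\item The running reward, again denoted by $\pi$, is bounded and uniformly continuous.
\end{itemize}
The objective is $J(x)=\E[\int_0^\infty e^{-rt}\pi(X_t)\,dt-\sum_ne^{-r\tau_n}c(\zeta_n)]$. Put $c(S):=\E\sum_ne^{-q\tau_n}c(\zeta_n)$. Equilibria are defined as in Section \ref{sec:game}, a deviation $S$ now being worth $\pl S{\pi+\rho J}-c(S)$.

Let $V^P$ be the value when \eqref{MC} is dropped and impulses are allowed only at the times of an independent Poisson process with rate $\gamma=r/k$. Let $G_\alpha$ be the resolvent of the uncontrolled process, and let $\mathcal Mf(x):=\sup_{\zeta\in\Gamma}(f(x+\zeta)-c(\zeta))$. Then $V^P$ is the unique bounded solution of the Bellman equation
\begin{equation}\label{bell}
V^P=G_{r+\gamma}(\pi+\gamma\mathcal MV^P).
\end{equation}
The right side is a contraction that preserves uniform continuity, so $V^P$ is uniformly continuous.

\begin{thm}\label{thm:gen}
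In this setting, for all $k,\rho>0$ there is an equilibrium with $R\equiv1/k$ whose value $V_\rho$ is the least among all bounded equilibrium values. As $\rho\to\infty$, $V_\rho\to V^P$ uniformly.
\end{thm}

\begin{proof}
When $R\equiv1/k$, the constraint reads $N(S)\le\gamma/q$. The operator
\[
\T f(x):=\sup\{\pl S{\pi+\rho f}-c(S):N(S)\le\gamma/q\}
\]
is monotone and a contraction with modulus $\rho/q$ in the supremum norm. The proof of Lemma \ref{lem:comp} applies to bounded upper semicontinuous $f$, with no ruin time to consider. One restricts to plans with $c(S)$ bounded by a constant and compactifies $\Gamma$ by a point at which $c=\infty$. Then $c(S)$ is lower semicontinuous, so limits of plans have finite impulses. We obtain a fixed point $V_\rho$ and a profile of maximizers. Add a random number of zero impulses at time $0$ so that $N(S_x)=\gamma/q$. As in Theorem \ref{thm:eq}, the resulting profile is an equilibrium with $R\equiv1/k$ and value $V_\rho$. In any equilibrium $R\le1/k$, so all plans with $N(S)\le\gamma/q$ are feasible. Hence $J\ge\T J$, and $J\ge V_\rho$ if $J$ is bounded.

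Since $\sup|V_\rho-V^P|\le\frac qr\sup|\T V^P-V^P|$, it remains to show that $\T V^P=V^P+o(1/q)$. All error terms below are uniform in $x$ and in the plan. Put $\lambda:=\mathcal MV^P-V^P\ge0$. By \eqref{bell} and the resolvent equation, the plan without impulses is worth
\[
Q:=G_q(\pi+\rho V^P)=V^P-\gamma G_q\lambda=V^P-\frac\gamma q\lambda+o(1/q).
\]
Use an impulse attaining $\mathcal MV^P(x)$ at time $0$ with probability $\gamma/q$, and do nothing else. This gives $\T V^P\ge V^P+o(1/q)$.

Conversely, let $N(S)\le\gamma/q$, and let $\theta$ be the time of the first impulse, so that $\E e^{-q\theta}\le\gamma/q$. Write $X_{\theta+t}=X_\theta+D'_t+Y_t$, where $D'_t$ is the sum of the impulses in $[\theta,\theta+t)$. By subadditivity, their cost discounted to time $\theta$ is at least $q\int_0^\infty e^{-qt}c(D'_t)\,dt$. Also $\E[|Y_t|\mid\mathcal F_\theta]\le C(t+\sqrt t)$. The conditional payoff from $\theta$ on is therefore at most
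\[
\E\Big[q\int_0^\infty e^{-qt}\big(V^P(X_\theta+D'_t+Y_t)-c(D'_t)\big)dt\,\Big|\,\mathcal F_\theta\Big]+O(1/q)\le\mathcal MV^P(X_\theta)+o(1).
\]
So $S$ is worth at most $Q(x)+\E[e^{-q\theta}\lambda(X_\theta)]+o(1/q)$. Let $\theta_\eta$ be the exit time of the uncontrolled process from the ball of radius $\eta$ around $x$. A fourth moment bound gives $\mathbb P(\theta_\eta\le t)\le C_\eta t^2$, and hence $\E e^{-q\theta_\eta}\le2C_\eta/q^2$. Thus
\[
\E[e^{-q\theta}\lambda(X_\theta)]\le\frac\gamma q\sup_{|y-x|\le\eta}\lambda(y)+\frac{2C_\eta\sup\lambda}{q^2}.
\]
As $\lambda$ is uniformly continuous and $\eta$ is arbitrary, $\T V^P\le V^P+o(1/q)$.
\end{proof}

\appendix

\section{Model discussion}\label{app:model}

The uniqueness in Theorem \ref{thm:eq} concerns the functions $J$ and $R$ of stationary Markov equilibria. We do not claim that the plans are unique, and we do not treat equilibria that depend on the history before an agent's term.

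Lemma \ref{lem:bind} uses the strict monotonicity of $\pi$, the lack of memory of the exponential term of office, and exact optimality of each agent's plan. We have not proved it for terms of deterministic length. Nothing is claimed about approximate best responses or about dividends with an additional fixed cost.

In Theorem \ref{thm:gen} an agent may have no use for further impulses, so the constraint need not bind in every equilibrium. This is why that theorem allows zero impulses and concerns the least value. In the dividend problem zero payments are neither allowed nor needed.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:bdd}]
Otherwise $(A-r)(f+\iota)=Af+\pi-rf\ge-C$ for some $C\ge0$. Apply It\^o's formula to the uncontrolled process until it hits $a$, and use $\E[e^{-rt}w(X_t);t<\tau]\to0$. This gives $f(x)+x\le|f(a)+a|+C/r$ for all $x\ge a$, which is impossible for bounded $f$.
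\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bind}]
Put $p:=\pi+\rho F$, so that $|p|\le Cw$ and $p\le q\bar c$. Let
\[
f(x):=\sup\{\pl Sp:S\text{ is a plan from }x,\ N(S)<\infty\},\qquad f(0):=F(0):=0 .
\]
Suppose that a maximizer $S$ at $x$ leaves slack. Mixing it with a small weight of any plan with finite $N$ keeps it feasible, so $S$ attains $f(x)$. We show that no plan does.

\emph{Step 1: properties of $f$.} Clearly $f\ge F$. The function $f$ is nondecreasing, since a dividend at time $0$ can be added or enlarged. If $\tau^0$ is the uncontrolled ruin time, then $f(x)\le\bar c\,(1-\E_xe^{-q\tau^0})$. Near $0$ we have $p\ge\pi-\rho\iota>0$. Liquidating on reaching a low level therefore shows that $f>0$ near $0$, and hence on $(0,\infty)$. So $f$ is bounded and $f(0+)=0$.

Let $0\le u<x<v$, and let $\theta$ be the exit time of the uncontrolled process from $(u,v)$. For both $\phi=f$ and $\phi=F$,
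\begin{equation}\label{super}
\phi(x)\ge\E_x\Big[\int_0^\theta e^{-qt}p(X_t)\,dt+e^{-q\theta}\phi(X_\theta)\Big].
\end{equation}
Indeed, one can wait until $\theta$ and then use a nearly optimal plan. For $\phi=F$ this is feasible, since the left side of the constraint is then at most $\frac1k\big(\rho\,\E\int_0^\theta e^{-qt}dt+\E e^{-q\theta}\big)\le\frac1k$.

Let $P$ solve $(q-A)P=p$ a.e., with $P'$ locally Lipschitz. Let $\psi_+$ and $\psi_-$ be positive increasing and decreasing solutions of $A\psi=q\psi$. Inequality \eqref{super} says that $(f-P)/\psi_-$ is a concave function of $\psi_+/\psi_-$; see \cite[Section 4]{DK}. Hence $f$ is locally a difference of convex functions on $(0,\infty)$, and
\[
\nu(dy):=(qf-\mu f'-p)(y)\,dy-\tfrac12\sigma^2(y)f''(dy)
\]
is a nonnegative Radon measure there. If $\nu$ were zero, then $Af+\pi=qf-\rho F$ would be bounded below, contrary to Lemma \ref{lem:bdd}. So $z_0:=\inf\operatorname{supp}\nu\in[0,\infty)$.

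\emph{Step 2: $f$ is strictly increasing on $[0,z_0]$.} For $u=0$ and $v\le z_0$, \eqref{super} is an equality for $f$. Subtracting the inequality for $F$ gives
\[
(f-F)(x)\le\E_x\big[e^{-q\theta}(f-F)(X_\theta)\big]\le(f-F)(v).
\]
So $f-F$ is nondecreasing on $(0,z_0]$. Suppose that $f$ equals a constant $c$ on a subinterval. Then $p=qc$ a.e.\ there, so $f-F=c-(qc-\pi)/\rho$ a.e.\ there. The right side is strictly decreasing, which is a contradiction.

\emph{Step 3: no plan attains $f(x)$.} Suppose that $S$ does. Let $L^y$ be the local time of $X$ at $y$, and put $\Lambda_t:=\int L^y_t\sigma^{-2}(y)\,\nu(dy)$. Apply the It\^o--Tanaka formula between dividends, until $X$ leaves $(1/j,j)$ or time $j$ is reached, and let $j\to\infty$. Since $f\ge0$,
\[
0=f(x)-\pl Sp\ge\E\int_0^\tau e^{-qt}\,d\Lambda_t+\E\sum_ne^{-q\tau_n}\big(f(X_{\tau_n})-f(X_{\tau_n+})\big).
\]
All terms on the right are nonnegative. So a.s.\ $\Lambda$ vanishes and no dividend changes $f(X)$. By Steps 1 and 2, $S$ never liquidates and never pays from a level in $(0,z_0]$.

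Ruin has positive probability, since $\tau\le\tau^0$. On this event $X$ reaches $0$ continuously after its last dividend, so it passes through all sufficiently low levels. If $z_0=0$, take a sequence in $\operatorname{supp}\nu$ tending to $0$. One of its terms is visited with positive probability. If $z_0>0$, some level in $(0,z_0)$ is visited with positive probability. From there $X$ is uncontrolled up to and including the time it hits $0$ or $z_0$, and it hits $z_0$ with positive probability.

In both cases there is $z\in\operatorname{supp}\nu$, $z>0$, such that $\theta:=\inf\{t:X_{t+}=z\}$ is finite with positive probability. The next dividend comes strictly after $\theta$. Until then, $X$ is an uncontrolled nondegenerate diffusion started at $z$. Its local time at $z$ becomes positive at once and is continuous in the level \cite[Chapter VI]{RY}. It is therefore positive on a neighborhood of $z$, and $\Lambda$ increases. This is a contradiction.
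\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
The function $p:=\pi+\rho F$ is upper semicontinuous and at most $q\bar c$. This gives $\T F\le\bar c$. The bound $\T F\ge-\iota$ follows from \eqref{basic}.

Extend $\mu$ and $\sigma$ as constants to the negative half-line and, in this proof, let $X$ continue after $\tau$. A \emph{relaxed plan} may have $\tau_n=\tau_{n+1}$ or $\zeta_n=0$, and every finite $\tau_n$ is counted in $N$. In place of the conditions involving ruin we require that
\begin{equation}\label{sign}
X_{s+}\ge0\text{ for all }s\le\tau_n,\qquad\text{whenever }\tau_n<\infty\text{ and }\zeta_n>0 .
\end{equation}
Since $\sigma(0)\ne0$, $X$ takes negative values immediately after $\tau$, so no positive dividend is paid after $\tau$. Merging simultaneous dividends and deleting zero ones is a Borel operation. It turns a relaxed plan into a plan with the same $X$ and no larger $N$. We may therefore work with relaxed plans.

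Let $x_j\to x>0$, and let $S_j$ be relaxed plans from $x_j$ with $kN(S_j)+\rho\pl{S_j}1\le1$. Put $Z^j:=X^j+D^j$. The laws of $(W^j,Z^j,(\tau^j_n,\zeta^j_n)_n)$ on $C[0,\infty)^2\times([0,\infty]^2)^{\mathbb N}$ are tight, by the usual moment bounds. Passing to a subsequence and using Skorokhod's representation, we may assume a.s.\ convergence to a limit $S=(W,Z,(\tau_n,\zeta_n)_n)$.

By Fatou's lemma, $N(S)\le\liminf N(S_j)<\infty$, so $\tau_n\to\infty$. By \eqref{sign}, $\zeta_n^j\le\sup_{s\le\tau^j_n}Z^j_s$, so $\zeta_n$ is finite when $\tau_n$ is. Thus $X^j_t\to X_t:=Z_t-D_t$ for $t\notin\{\tau_n\}$, with locally uniform bounds. Condition \eqref{sign} passes to the limit.

Put $M:=Z-x-\int\mu(X)\,dt$. The martingale property of
\[
W,\quad M,\quad W^2-t,\quad M^2-\int\sigma^2(X)\,dt,\quad MW-\int\sigma(X)\,dt,
\]
in the filtration generated by $W$, $Z$ and the past payments, also passes to the limit. To see this, test at times that are not atoms of any $\tau_n$ and use the moment bounds. Hence $M=\int\sigma(X)\,dW$, and $S$ is a relaxed plan from $x$.

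The path $X$ is bounded away from $0$ on compact subsets of $[0,\tau)$ and is negative at times immediately after $\tau$. As $Z^j\to Z$ locally uniformly and the $D^j$ are monotone, it follows that $\tau^j\to\tau$. So $\pl{S_j}1\to\pl S1$, and $S$ satisfies the constraint. By Fatou's lemma, $\limsup\pl{S_j}p\le\pl Sp$.

Thus, for $x$ in a compact subinterval of $(0,\infty)$, the feasible pairs $(x,S)$ form a compact set on which the objective is upper semicontinuous. In this situation the maximum over $S$ is upper semicontinuous in $x$ and is attained by a Borel selection \cite[Proposition 7.33]{BS}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fb}]
For $b\in[0,x^*]$ put $m:=g(b)/g'(b)-b$. By strict concavity, $g/g'(b)-\iota$ is strictly increasing on $[0,b]$, so $m>0$ for $b>0$. Let $\gamma_2:=\gamma$ if $k\le1$ and $\gamma_2:=\gamma_1$ if $k>1$. Let $H$ solve the initial value problem
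\begin{equation}\label{H}
(A-r)H+\pi+rkm=\gamma H^+-\gamma_2H^-\ \text{ on }[b,\infty),\qquad H(b)=km,\quad H'(b)=0 .
\end{equation}
For $F^*=H+(1-k)m$, this is the equation in (ii) where $H\ge0$. If $k>1$, it is the equation in (iii) where $H\le0$. The derivative $u:=H'$ satisfies $u'(b)=g''(b)/g'(b)$ and, a.e.,
\begin{equation}\label{u}
\tfrac12\sigma^2u''+(\mu+\sigma\sigma')u'=\kappa u-\pi'\cdot(1+u),\qquad\kappa(x)\in\{\gamma,\gamma_2\}.
\end{equation}
The right side is positive for $u\ge0$ and negative for $u\le-1$. So $u$ has no interior local maximum with value $\ge0$, and no interior local minimum with value $\le-1$. Once $u$ is positive it stays positive, and once it is below $-1$ it stays there. For $b=x^*$ we have $u(b)=u'(b)=0$, so $u$ becomes positive immediately.

\emph{The case $k\le1$.} Let $B_+$ be the set of $b$ for which there is $x>b$ with $u(x)>0$ and $H>0$ on $[b,x]$. Let $B_-$ be the set of $b$ for which $H$ takes a negative value. These sets are disjoint and open in $[0,x^*]$. We have $x^*\in B_+$. Also $0\in B_-$, because there $H(0)=u(0)=0>u'(0)$. So some $b\in(0,x^*)$ is in neither set.

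For this $b$ we have $H\ge0$. If $u\le0$ everywhere, then $H$ and $AH+\pi$ are bounded, contrary to Lemma \ref{lem:bdd}. Since $u'(b)<0$, it follows that $d:=\inf\{x>b:u(x)>0\}\in(b,\infty)$. Then $u<0$ on $(b,d)$ and $u(d)=0$. Moreover $H(d)=0$, since $b\notin B_+$. If $u'(d)=0$, then \eqref{u} would make $u$ positive just below $d$. Hence $u'(d)>0$, and \eqref{H} gives $\pi(d)+rkm=-\frac12\sigma^2(d)u'(d)<0$. Define $F^*$ by (i) on $[0,b]$, as $H+(1-k)m$ on $[b,d]$, and as $(1-k)m$ above $d$.

\emph{The case $k>1$.} Enlarge the family of initial conditions by allowing $b=0$, $H(0)=0$, $H'(0)\in[-1,0]$. The enlarged family is a connected arc. The set of initial conditions for which $u>0$ somewhere and the set for which $u<-1$ somewhere are open and disjoint. The first contains $b=x^*$. The second contains $b=0$, $H'(0)=-1$, since then $u'(0)=0$ and $u''<0$ near $0$.

So for some initial condition $-1\le u\le0$, and then $u<0$ on $(b,\infty)$. By Lemma \ref{lem:bdd}, $H$ is unbounded below. It therefore has a unique zero $d$, with $d>b$ if $b>0$ and $d=0$ if $b=0$. Define $F^*$ by (i) on $[0,b]$ and as $H+(1-k)m$ above $b$.
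\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
Let $|\mu|+|\sigma|\le C_0w$. Define $c>0$ by $(C_0+C_0^2)c^2=1/2$, and put $n:=c\sqrt q$ and $C_1:=8/c$. With $s:=w(y)/w(x)$, let
\[
\chi(y):=\frac{s^n+s^{-n}-2}q\ge0 .
\]
For $n\ge1$ we have $As^{\pm n}\le\frac q2s^{\pm n}$, so $(A-q)\chi\le1-\frac q2\chi$. Since $\chi(x)=0$, It\^o's formula and Fatou's lemma give
\begin{equation}\label{chi}
\E\Big[e^{-q\theta}\chi(X_\theta)+\frac q2\int_0^\theta e^{-qt}\chi(X_t)\,dt\Big]\le\E\int_0^\theta e^{-qt}\,dt\le\frac1q .
\end{equation}
Let $q$ be large. If $|s-1|>\delta/2$, then $|\log s|\ge\delta/4$. As $e^{n\delta/4}=q^2$,
\[
1+\chi(y)\ge\frac{e^{n|\log s|}}q\ge|s-1|\,\frac{e^{(n-1)\delta/4}}q\ge\frac2\delta|s-1| .
\]
Hence $|y-x|\le\frac\omega2(1+\chi(y))$ for all $y\ge0$. Together with \eqref{chi}, this gives \eqref{L1} and the first bound in \eqref{L2}. If $|y-x|>\omega$, then $\chi(y)>1$, so $w(y)\le2w(x)\chi(y)$. Since $\pl{S^0_x}\chi\le2/q^2$, the second bound follows once $\delta\ge4/q$.
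\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ver}]
By \eqref{V2} with $y=x$, we have $\lambda\ge0$. Fix $x$ and $S\in\B(x)$, and put
\[
\omega:=\delta w(x),\qquad\ell:=\lambda(x)+a\omega,\qquad p:=\pi+h+\rho\Phi+\gamma\ell .
\]
The constants $a,M>0$ are chosen below. We take $\rho$ so large that $a\delta$, $M\delta$ and $\delta$ are at most $1$. Constants $C$ then do not depend on $a$, $M$, $x$, $S$ or $\rho$. By \eqref{budget},
\[
\pl S{\pi+h+\rho\Phi}\le\mathcal L:=\pl Sp+\frac\ell k\E e^{-q\tau}-\ell N(S).
\]

Let $\theta:=\tau_1\wedge\tau$. The process is uncontrolled on $[0,\theta]$. We first bound the part of $\mathcal L$ earned from $\theta$ on, given $\mathcal F_\theta$ and $X_\theta=y$, and discounted to time $\theta$. If $y=0$, it is $\Psi(0):=\ell/k$. If $y>0$, at least one dividend is paid, and afterwards $X_{\theta+t}\le Y_t$, where $Y$ is uncontrolled and starts at $y$. With $\bar\Phi(y):=\max_{[0,y]}\Phi$,
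\[
p(X_{\theta+t})\le q\bar\Phi(y)+Cq|Y_t-y|+C\big(w(Y_t)+w(x)\big).
\]
By \eqref{basic} and \eqref{L2}, the part in question is at most
\[
\Psi(y):=\max\{\bar\Phi(y),\ell/k\}-\ell+C\delta\big(w(x)+w(y)\big).
\]
Dynkin's formula for $\Phi$ on $[0,\theta]$ now gives
\begin{equation}\label{LL}
\mathcal L-\Phi(x)\le\E\Big[\int_0^\theta e^{-qt}I(X_t)\,dt+e^{-q\theta}(\Psi-\Phi)(X_\theta)\Big],\qquad I:=(A-r)\Phi+\pi+h+\gamma\ell .
\end{equation}

Write $z:=|y-x|$. Then $M\delta w(y)\ge M\omega-z$ and $\delta(w(x)+w(y))\le2\omega+z$. Using \eqref{V1}--\eqref{V4} in turn, and the Lipschitz property of $\lambda$, we obtain
\begin{align*}
I(y)&\le\gamma(\ell-\lambda(y))-\varepsilon M\delta w(y)\le Cz+(\gamma a-\varepsilon M)\omega\quad\text{a.e.},\\
\bar\Phi(y)-\ell-\Phi(y)&\le\lambda(y)-\ell\le Cz-a\omega,\\
\ell/k-\ell-\Phi(y)&\le(1/k-1)(\ell-\lambda(y))-M\delta w(y)\le Cz+(a/k-M)\omega,\\
\ell/k-\Phi(0)&\le(\ell-\lambda(0))/k-M\delta w(0)\le Cx+(a/k-M)\omega .
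\end{align*}
Choose first $a$ and then $M$ large. Then $I(y)$ and $\Psi(y)-\Phi(y)$ are both at most $2C(|y-x|-\omega)$. By \eqref{L1}, the right side of \eqref{LL} is nonpositive.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:occ}]
We add a small running reward $sh$ and apply Lemma \ref{lem:ver} to the perturbed problem. Put $\varphi:=\mathcal Uh$ and, in analogy with \eqref{lam},
\[
l:=\begin{cases}(\varphi(b)-\varphi)\ind_{(b,\infty)},&k\le1,\\ (\varphi(b)-\varphi)\ind_{(b,d]}-\frac k{k-1}\varphi\ind_{(d,\infty)},&k>1.\end{cases}
\]
Condition on the first payment and use the Feynman--Kac formula. This shows that $\varphi$ is bounded and continuous, that $\varphi(0)=0$, and that
\begin{equation}\label{phi}
(A-r)\varphi+h+\gamma l=0\quad\text{a.e.},
\end{equation}
with locally Lipschitz $\varphi'$, on $[0,d]$ if $k\le1$ and on $[0,\infty)$ if $k>1$. If $k\le1$, then $\varphi=(1-k)\varphi(b)$ on $[d,\infty)$.

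We also note that a bounded solution of $A\psi=\alpha\psi$ on a half-line, with $\alpha\ge r$, is Lipschitz. Indeed, by the differentiated equation and (A.3), $|\psi'|$ has no positive local maximum. It is therefore eventually monotone, and it must tend to $0$. In particular $\varphi$ is Lipschitz.

Fix $\eta>0$. We modify $(\varphi,l)$ to a pair $(\hat\varphi,\hat l)$ that is regular at $d$ and has $|\hat\varphi-\varphi|\le\eta$.
\begin{itemize}
\item If $k\le1$, let $\hat l:=l$. Let $\hat\varphi$ agree with $\varphi$ on $[0,d]$, have a Lipschitz derivative, be constant for large $x$, and stay within $\eta$ of $\varphi$.
\item If $k>1$ and $d=0$, no modification is needed. If $k>1$ and $d>0$, let $\hat l$ be Lipschitz with $l\le\hat l\le\sup l$ and $\hat l=l$ outside a small neighborhood of $d$. Let $\hat\varphi-\varphi$ be the $r$-resolvent of the absorbed uncontrolled process applied to $\gamma(\hat l-l)$. Then $\hat\varphi$ is Lipschitz, $(\hat\varphi,\hat l)$ satisfies \eqref{phi}, and $|\hat\varphi-\varphi|\le\eta$ if the neighborhood is small enough.
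\end{itemize}

For $s>0$ consider the triple $(F^*+s\hat\varphi,\ \lambda^*+s\hat l,\ sh)$. Each left side in \eqref{V1}--\eqref{V4} has the form $c_0+sc_1$, where $c_0\le0$ and $c_1$ is bounded.
\begin{itemize}
\item In \eqref{V1}, $c_1=0$, except on $(d,\infty)$ when $k\le1$. There $c_0\le\pi(d)+rkm<0$.
\item In \eqref{V2}, $c_0$ vanishes exactly where $y=x\wedge b$, with $x\le d$ in addition if $k>1$. There $c_1\le2\eta$.
\item In \eqref{V3}, $c_0$ vanishes exactly on $\{0\}\cup[d,\infty)$. There $c_1\le k\eta$.
\item In \eqref{V4}, $c_0=c_1=0$.
\end{itemize}
In \eqref{V2} and \eqref{V3}, $c_1$ is uniformly continuous. By the monotonicity statements in Lemma \ref{lem:fb}, $c_0$ is bounded away from zero at any fixed positive distance from its zero set. So, for $s$ small enough, all four left sides are at most $e:=(3+k)\eta s$. Hence \eqref{V1}--\eqref{V4} hold for
\[
F:=F^*+s\hat\varphi+C_2e,\qquad\lambda:=\lambda^*+s\hat l+e,\qquad C_2:=\max\{(1+\gamma)/r,\ 2/k\},
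\]
with $sh$ in place of $h$.

By Theorem \ref{thm:eq}, the equilibrium plans satisfy $S_x\in\B(x)$. By Lemma \ref{lem:ver}, $\Phi:=F+M\delta w$ satisfies $\pl{S_x}{\pi+sh+\rho\Phi}\le\Phi(x)$. The function $F_\rho+s\varphi_\rho$ satisfies the same relation with equality. The argument for \eqref{compar} gives $F_\rho+s\varphi_\rho\le\Phi$. Since $\|F_\rho-F^*\|\to0$,
\[
\limsup_{\rho\to\infty}\ \sup\frac{\varphi_\rho-\varphi}w\le\big(1+C_2(3+k)\big)\eta .
\]
Let $\eta\to0$, and apply the same argument to $-h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:k}]
Let $L:=\sup|\pi'|$. On $[b,d]$ the function $u=(F^*)'$ solves \eqref{u} with $\kappa=\gamma$ and vanishes at both ends. Evaluating \eqref{u} at a minimum gives $-L/\gamma\le u\le0$. Since $-\int_b^du=km$, we get $d-b\ge rm/L$.

Put $v(z):=\gamma u(b+z/\sqrt\gamma)$ for $0\le z\le\sqrt\gamma(d-b)$. Then $|v|\le L$ and
\[
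\tfrac12\sigma^2v''+\gamma^{-1/2}(\mu+\sigma\sigma')v'=v-\pi'\cdot(1+v/\gamma),
\]
with the coefficients evaluated at $b+z/\sqrt\gamma$. By the mean value theorem, $|v'(z)|\le L$ for some $z\le1$. By Gronwall's inequality, $v'(0)$ stays bounded as $k\to0$. Now
\begin{equation}\label{match}
\frac{g''(b)}{g'(b)}=u'(b)=\frac{v'(0)}{\sqrt\gamma}.
\end{equation}
Hence $b\to x^*$, $m$ tends to a positive limit, and $\sqrt\gamma(d-b)\to\infty$.

Write $\sigma_*:=|\sigma(x^*)|$ and $a_*:=r-\mu'(x^*)$. By compactness, $v$ converges in $C^1$ on compact sets to the unique bounded solution of $\frac12\sigma_*^2v''=v+a_*$ on $[0,\infty)$ with $v(0)=0$. This solution is $-a_*(1-e^{-\sqrt2z/\sigma_*})$, so $v'(0)\to-\sqrt2a_*/\sigma_*$. Differentiating $Ag=rg$ gives $g'''(x^*)/g'(x^*)=2a_*/\sigma_*^2$. Therefore \eqref{match} yields $x^*-b\sim\sigma_*/\sqrt{2\gamma}$. For small $k$ we have $x<b$, and
\[
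\frac{U(x)}{V(x)}=\frac{g'(b)}{g'(x^*)}=1+\frac{a_*}{\sigma_*^2}(x^*-b)^2(1+o(1))=1+\frac{a_*k}{2r}+o(k).
\]

By Proposition \ref{known}(iii), $g(x^*)<g(\hat x)<g(x^*)/(1-k)$, so $\hat x-x^*=O(k)$. Since $g''(x^*)=0$, we get $\hat J(x)/U(x)=g'(x^*)/g'(\hat x)=1-O(k^2)$. The precommitment value lies between $\hat J(x)$ and $U(x)$.
\end{proof}

\end{document}
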